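# Optimal Detection of New Feature Utility for Arbitrary Feature Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest utility of a new feature that can be detected from the loss gradients of a fixed predictor. The regression functions are Hölder smooth, and the joint distribution of old and new features is arbitrary and unknown. We give a test with finite-sample error guarantees and prove lower bounds for every smoothness and dimension. The minimax rate has three regimes. The bounds agree up to constants in two of them and up to logarithms in the third. The bias bound of Koepke & Bilenko (2012) vanishes only when the gradient error is $o(n^{-1/2})$. We show that an error of order $n^{-1/4}$ never affects the rate, and we find the cost of every larger error.

## 1. Introduction

Re-training a large model to evaluate one candidate feature is expensive. Koepke & Bilenko (2012) proposed testing instead whether a transform of the feature correlates with the loss gradient of the current predictor. Their main result, Theorem 4.3, concerns a bootstrap test. It leaves three issues open:

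- *Predictor error*: the bias bound depends on $\sqrt n$ times the distance between the available gradient and that of the optimal predictor.
- *Finite samples*: the guarantee is asymptotic and requires a Donsker class.
- *Power*: no detection rate is given.

Later work attains an optimal rate when the regression functions are sufficiently smooth and the features have a regular density (Lundborg et al., 2024). In practice, features are often discrete, concentrated on thin sets, or derived from one another.

We address all three issues without any assumption on the feature distribution. Suppose there are $p$ old and $q$ new features, $d=p+q$, and the regression functions are $s$-Hölder. If nothing is known about the predictor's accuracy, the smallest detectable utility has the following order.

| Smoothness | Detectable utility | Sharp up to |
|---|---|---|
| $s\ge d/4$ | $n^{-4s/(4s+d)}$ | constants |
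| $p/4\le s<d/4$ | $n^{-3s/(2s+d)}$ | constants |
| $s<p/4$ | $n^{-\frac{2s}{2s+d}(1+\frac{2s}{p})}$ | logarithms |

Our main results, Theorems 4.5 and 5.1, also cover every level of predictor accuracy and allow different smoothness in the new features.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 constructs and analyzes the test, and Section 5 proves the lower bounds. Sections 6 and 7 give open questions and conclusions.

## 2. Related Work

The closest result is the projected covariance measure of Lundborg et al. (2024), which uses the same measure of utility. Its spline version has asymptotic level control and attains the rate $n^{-4s/(4s+d)}$. Besides Hölder regression functions, that analysis requires density bounds, a Hölder conditional density of the new features given the old, and a lower bound on the smoothness ($s\ge 3d/4$, as we recall it). We obtain this rate for all $s\ge d/4$ with no density, show that this range cannot be enlarged in our model, and find the rates outside it.

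Some restriction on the null is unavoidable (Shah & Peters, 2020). Neykov et al. (2021) give minimax rates for conditional independence under smoothness of the conditional distributions. Aronow & Lopatto (2026) study the effect of rough designs on variance estimation.

Our statistic combines known ingredients. Whitening a kernel statistic by a regularized covariance appears in Hagrass et al. (2024) for two samples, and in Sang et al. (2026) for residuals of parametric regressions. The preprint arXiv:2612.49954 studies regularized conditional independence tests under rate conditions on the conditional embeddings of both variables. We never estimate the law of the new features given the old. Lemma 4.2 extends the exchangeability argument of Mourtada & Rosasco (2022) from one deleted point to two, and its part (c) is essentially their bias bound.

Our first lower bound is the classical argument of Ingster (1987). The second adapts the masking of light cells by heavy ones from discrete closeness testing (Valiant, 2011; Chan et al., 2014); see Seyfried et al. (2025) for discrete mutual information. The third uses moment matching, as in Wu & Yang (2016) and in tolerant testing (Canonne et al., 2022; Kania et al., 2025). Its construction, a Richardson extrapolation in the number of atoms of the design, appears to be new.

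## 3. New Feature Utility & the Loss Gradient

Let $X$ be the old features, $X'$ the new ones, $W=(X,X')$, and $Y$ the target. The predictor $\hat f$ is fixed, and we observe $n$ independent copies of $(W,\Lambda)$, where
$$\Lambda=-\partial_uL(u,Y)\big|_{u=\hat f(X)}.$$
Define
$$b(X)=\mathbb E[\Lambda\mid X],\qquad g(W)=\mathbb E[\Lambda\mid W]-b(X),\qquad U=\mathbb E\,g(W)^2.$$
Here $b$ reflects the imperfection of $\hat f$, while $g$ is the part of the gradient that only the new features reveal. We test
$$(H_0)\ \ U=0\qquad\text{against}\qquad (H_1)\ \ U\ge\epsilon .$$
This is the version of Koepke and Bilenko's problem in which the transform may reuse all old features. It therefore includes interactions such as XOR.

## 4. A Minimax Feature Utility Test

**Loss Function Assumption.** After scaling the loss, we assume

**L1.** $\mathbb E[\Lambda^2\mid W]\le1$.

**Regression Function Assumptions.** Let $k=\lceil s\rceil-1$. The ball $H^s(R)$ consists of functions on the unit cube whose derivatives of order at most $k$ are bounded by $R$, and whose derivatives of order $k$ are $(s-k)$-Hölder with constant $R$. For $\delta\in[0,1]$, let $\mathcal P(\delta)$ be the set of laws with $W\in[0,1]^p\times[0,1]^q$ that satisfy L1 and have versions of $b,g$ such that

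**F1.** $b\in H^s(R)$, and $g(\cdot,x')\in H^s(R)$ and $g(x,\cdot)\in H^{s'}(R)$ for all $x,x'$.

**F2.** $\mathbb E\,b^2\le\delta^2$.

For $\delta=1$, F2 follows from L1. The gradient of the best predictor based on $X$ has conditional mean zero given $X$. So F2 also holds whenever $\Lambda$ is within $L^2$ distance $\delta$ of that gradient.

Fix an error level $\alpha\in(0,1/2)$. Constants $c,C$ depend only on $p,q,s,s',R,\alpha$. Put
$$A=p/s,\qquad D=p/s+q/s',\qquad \delta_*=\min\{\delta,n^{-1/A}\}.$$
The rate we establish is
$$\epsilon_n=\max\Big\{n^{-\frac4{4+D}},\ n^{-\frac3{2+D}},\ (\delta_*^2/n)^{\frac2{2+D}}\Big\}.\tag{1}$$
Since $\delta_*^D\le1/n$, we always have
$$\delta_*\le(\delta_*^2/n)^{1/(2+D)}.\tag{2}$$

### 4.1. Equivalent Measures of Utility

Let $\Delta$ be the drop in optimal risk when predictors may depend on $W$ rather than only on $X$. Let $\mathcal E$ be the excess risk of $\hat f$ among all functions of $X$. The following standard facts relate these quantities to $U$.

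**Theorem 4.1:**

*(i) For any loss, $\sqrt U=\sup\{\mathbb E\,\phi(W)\Lambda:\mathbb E\phi^2\le1,\ \mathbb E[\phi\mid X]=0\}$, and $Y\perp X'\mid X$ implies $U=0$.*

*(ii) Suppose $\hat f$ has finite risk, and $u\mapsto\mathbb E[L(u,Y)\mid W]$ has derivative $-\mathbb E[\Lambda\mid W]$ at $\hat f(X)$ and second derivative everywhere in $[\kappa_-,\kappa_+]\subset(0,\infty)$. Then*
$$2\kappa_-\mathcal E\le\mathbb Eb^2\le2\kappa_+\mathcal E,\qquad 2\kappa_-(\Delta+\mathcal E)\le U+\mathbb Eb^2\le2\kappa_+(\Delta+\mathcal E).$$
*In particular, $U=2\Delta$ for the loss $(u-y)^2/2$.*

*(iii) For binary cross-entropy as a function of the logit, $\Delta\ge2U$. If $\mathbb P(Y=1\mid X)\in[\eta,1-\eta]$, then $\Delta\le U/(\eta(1-\eta))$.*

*Proof.* In (i), $\mathbb E\phi\Lambda=\mathbb E\phi g$, and Cauchy–Schwarz is attained at $\phi\propto g$. The second claim holds because $\Lambda$ is a function of $(X,Y)$.

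For (ii), a function with $F''\in[\kappa_-,\kappa_+]$ satisfies
$$2\kappa_-(F(u)-\min F)\le F'(u)^2\le2\kappa_+(F(u)-\min F).$$
Apply this to the conditional risks given $X$ and given $W$, and take expectations.

In (iii), $g=\mathbb P(Y=1\mid W)-\mathbb P(Y=1\mid X)$, and $\Delta$ is the expected KL divergence between these Bernoulli laws. Use Pinsker's inequality and $\mathrm{KL}\le\chi^2$. □

### 4.2. A Finite-Sample Hypothesis Test

In this subsection the features may take values in any measurable space, and only L1 is assumed. A *dictionary* is a measurable map $\Psi$ into the unit ball of some $\mathbb R^J$.

**Lemma 4.2:** *Let $W_1,\dots,W_m,W_1',\dots,W_m'$ be i.i.d. and let $\mathbb E\phi(W_1)^2<\infty$. Put $G=I+\sum_i\Psi(W_i)\Psi(W_i)^\top$ and $\Sigma=\mathbb E\Psi\Psi^\top$.*

*(a) $m^2\,\mathbb E\operatorname{tr}[(G^{-1}\Sigma)^2]\le16\min\{m+2,J\}$.*

*(b) The vector $y=\sum_i\phi(W_i')\Psi(W_i')$ satisfies $\mathbb E\,y^\top G^{-1}y\le21m\,\mathbb E\phi^2$.*

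*(c) The ridge fit $\hat\phi(w)=\Psi(w)^\top G^{-1}\sum_i\Psi(W_i)\phi(W_i)$ satisfies*
$$m\,\mathbb E(\phi-\hat\phi)^2(W_1')\le4\inf_a\{m\,\mathbb E(\phi-a^\top\Psi)^2+|a|^2\}.$$

*Proof.* Take $m+2$ i.i.d. points, with values $\Psi_i,\phi_i$. Set $\tilde G=I+\sum_i\Psi_i\Psi_i^\top$ and $H_{ij}=\Psi_i^\top\tilde G^{-1}\Psi_j$. Then $0\preceq H\preceq I$ and $\operatorname{rank}H\le J$. For an index set $B$, Woodbury's identity gives
$$(I-H_{BB})^{-1}=I+k^B,\qquad k^B_{ij}=\Psi_i^\top\Big(\tilde G-\sum_{l\in B}\Psi_l\Psi_l^\top\Big)^{-1}\Psi_j .$$
The diagonal entries of $k^B$ are at most 1. Taking $|B|=1$ gives $H_{ii}\le1/2$. Taking $B=\{i,j\}$ gives
$$k_{ij}:=k_{ij}^{\{i,j\}}=H_{ij}/d_{ij},\qquad d_{ij}=(1-H_{ii})(1-H_{jj})-H_{ij}^2\ge1/4 .$$

For (a), $\mathbb E\operatorname{tr}[(G^{-1}\Sigma)^2]=\mathbb Ek_{12}^2$. By exchangeability, $(m+2)(m+1)\mathbb Ek_{12}^2\le16\,\mathbb E\operatorname{tr}H^2\le16\min\{m+2,J\}$.

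For (b), let $u_i=\phi_i/(1-H_{ii})$. Since $\sum_jH_{ij}^2\le1$,
$$\sum_{i\ne j}\phi_i\phi_jk_{ij}=\sum_{i\ne j}u_iu_j\Big(H_{ij}+\frac{H_{ij}^3}{d_{ij}}\Big)\le u^\top Hu+4\sum_iu_i^2\sum_jH_{ij}^2\le20\sum_i\phi_i^2 .$$
Hence $\mathbb E\phi_1\phi_2k_{12}\le20\,\mathbb E\phi^2/(m+1)$. This bounds each of the $m(m-1)$ off-diagonal terms of $\mathbb Ey^\top G^{-1}y$. Each diagonal term is at most $\mathbb E\phi^2$.

For (c), form $H$ from $m+1$ points. The leave-one-out residual at point $i$ is $((I-H)\phi)_i/(1-H_{ii})$. The squares of these residuals sum to at most
$$4\phi^\top(I-H)\phi=4\min_a\Big\{\sum_i(\phi_i-a^\top\Psi_i)^2+|a|^2\Big\}.$$
Take expectations and multiply by $m/(m+1)$. □

Now fix a dictionary $\Psi(w)\in\mathbb R^J$ and a dictionary $\Psi_0(x)$ on the old features. For $n\ge5$, take disjoint folds $I_0,\dots,I_4$ of size $m=\lfloor n/5\rfloor$, and set
$$G=I+\sum_{I_0}\Psi(W_i)\Psi(W_i)^\top,\qquad G_0=I+\sum_{I_1}\Psi_0(X_i)\Psi_0(X_i)^\top,$$
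$$\hat b(x)=\Psi_0(x)^\top G_0^{-1}\sum_{I_1}\Psi_0(X_i)\Lambda_i,\qquad S=G^{-1/2}\sum_{I_2}\big(\Lambda_i-\hat b(X_i)\big)\Psi(W_i).\tag{3}$$
Define $S'$ likewise from $I_3,I_4$, with the same $G$. The test statistic is $T=S^\top S'$.

**Theorem 4.3:** *There are constants $C_1,C_2$, depending only on $\alpha$, with the following property. Suppose*
$$\inf_a\{\mathbb E(b-a^\top\Psi_0)^2+|a|^2/n\}\le\beta,\tag{4}$$
*and put $\tau=\sqrt{\min\{n,J\}}+n\beta$.*

*(i) If $nU\le\tau$, then $\mathbb P(T>C_1\tau)\le\alpha$.*

*(ii) If some $a$ satisfies $\mathbb E(g-a^\top\Psi)^2\le U/4$ and $nU\ge C_2\max\{\tau,|a|\sqrt\tau\}$, then $\mathbb P(T\le C_1\tau)\le\alpha$.*

*Proof.* Constants in this proof depend only on $\alpha$. A subscript $0$ on a moment denotes conditioning on fold $I_0$. Put $\Phi=G^{-1/2}\Psi$ and $\Gamma=mG^{-1/2}\Sigma G^{-1/2}$.

Let $\varepsilon=\Lambda-b(X)$. By L1,
$$\mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]\le1,\qquad \mathbb E[\varepsilon^2\mid W]\le4.$$
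The ridge fit is linear in its responses. Thus $\hat b=b-\zeta+\hat\varepsilon$, where $\hat\varepsilon$ is the fit to the $\varepsilon_i$ and $b-\zeta$ is the fit to the $b(X_i)$. Write $S=S_a+S_b$ with
$$S_a=\sum_{I_2}(\varepsilon_i-\hat\varepsilon(X_i))\Phi(W_i),\qquad S_b=\sum_{I_2}\zeta(X_i)\Phi(W_i).$$
Apply Lemma 4.2(b) conditionally on $I_1$, and then part (c). This gives
$$\mathbb E|S_b|^2\le21m\,\mathbb E\zeta^2\le84n\beta.$$

Next, $v:=\mathbb E_0S_a=mG^{-1/2}\mathbb E[g\Psi]$. Fix a vector $u$ and let $\phi=u^\top\Phi$. The sum $\sum_{I_2}\varepsilon_i\phi(W_i)$ has conditional variance at most $4u^\top\Gamma u$. With $y=\sum_{I_2}\phi(W_i)\Psi_0(X_i)$, the other part of $u^\top S_a$ is minus
$$\sum_{I_2}\hat\varepsilon(X_i)\phi(W_i)=\sum_{l\in I_1}\varepsilon_l\,\Psi_0(X_l)^\top G_0^{-1}y .$$
Condition on $I_0$, $I_2$ and $(X_l)_{l\in I_1}$. This sum then has mean zero and second moment at most
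$$y^\top G_0^{-1}(G_0-I)G_0^{-1}y\le y^\top G_0^{-1}y.$$
Lemma 4.2(b), applied to $\Psi_0$, gives $\mathbb E_0\,y^\top G_0^{-1}y\le21u^\top\Gamma u$. Therefore $\operatorname{Cov}_0S_a\preceq50\Gamma$.

Let $\mu=\mathbb E_0S$, $V=\operatorname{Cov}_0S$ and $\Xi=100\|\Gamma\|_F+2\mathbb E_0|S_b|^2$. Then $\|V\|_F\le\Xi$ and $|\mu-v|^2\le\Xi$. Lemma 4.2(a) gives $\mathbb E\Xi\le C\tau$. Since $S,S'$ are conditionally i.i.d.,
$$\mathbb E_0T=|\mu|^2,\qquad\operatorname{Var}_0T=\|V\|_F^2+2\mu^\top V\mu\le\Xi^2+2\Xi|\mu|^2 .$$
By Markov's and Chebyshev's inequalities, with probability at least $1-\alpha/2$ we have both $\Xi\le C\tau$ and $|T-|\mu|^2|\le|\mu|^2/2+C\tau$. On this event,
$$|v|^2/4-C\tau\le T\le3|v|^2+C\tau.\tag{5}$$

For (i), Jensen's inequality and Lemma 4.2(b) give $\mathbb E|v|^2\le21mU\le21\tau$. Markov's inequality and (5) now determine $C_1$.

For (ii), the approximation condition gives
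$$(G^{1/2}a)^\top v=m\,\mathbb E[g\,a^\top\Psi]\ge mU/2,\qquad\mathbb E\,a^\top Ga\le|a|^2+9mU/4 .$$
By Cauchy–Schwarz and Markov's inequality, with probability at least $1-\alpha/2$,
$$|v|^2\ge\frac{c\,n^2U^2}{|a|^2+nU}\ge\frac c2\,C_2\tau$$
for $C_2\ge1$. For large $C_2$, (5) gives $T>C_1\tau$. □

### 4.3. A Rate-Optimal Feature Evaluation Algorithm

It remains to choose the dictionaries. Using all scales at once keeps the coefficient vector short, whatever the feature distribution.

**Lemma 4.4:** *For $\rho\in(0,1]$ there is a dictionary with $J\le C\rho^{-D}$ such that every $g$ satisfying F1 has a vector $a$ with*
$$\|g-a^\top\Psi\|_\infty\le C\rho,\qquad|a|^2\le C\big(\rho^{2-D}+\log^2(2/\rho)\big).$$
*The same holds for $H^s(R)$ on $[0,1]^p$, with $A$ in place of $D$.*

*Proof.* For $0\le k\le\lceil\log_2(1/\rho)\rceil$, partition the cube into dyadic boxes of side $2^{-\lceil k/s\rceil}$ in $x$ and $2^{-\lceil k/s'\rceil}$ in $x'$. These partitions are nested, and level $k$ has at most $C2^{kD}$ boxes. Let $\Psi^{(k)}$ list, box by box, the monomials of degree less than $s$ in $x$ and less than $s'$ in $x'$. Each is written in the rescaled coordinates of its box and vanishes outside it. Divide by a constant so that $|\Psi^{(k)}|\le1$.

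Let $\Pi,\Pi'$ be the Lebesgue-orthogonal projections onto these piecewise polynomials in $x$ and in $x'$. By scaling, their sup-norm operator norms are bounded uniformly in $k$. Put $g_k=\Pi\Pi'g$ and $g_{-1}=0$. Taylor's theorem and the identity
$$g-g_k=(g-\Pi g)+\Pi(g-\Pi'g)$$
give $\|g-g_k\|_\infty\le C2^{-k}$. By equivalence of norms on polynomials of bounded degree, $g_k-g_{k-1}=a_k^\top\Psi^{(k)}$ with $|a_k|\le Cw_k$, where $w_k=2^{k(D/2-1)}$.

Let $w=\sum_kw_k$, and concatenate the vectors $\sqrt{w_k/w}\,\Psi^{(k)}$ to form $\Psi$. Then $|\Psi|\le1$. The finest $g_k$ has coefficients of squared norm $\sum_k|a_k|^2w/w_k\le Cw^2$, and $w\le C(\rho^{1-D/2}+\log(2/\rho))$. The proof without $x'$ is identical. □

**Algorithm 1**: Feature Utility Test

**Input**: $(W_i,\Lambda_i)_{i\le n}$ and the parameters $s,s',R,\delta,\alpha$.

1. Build $\Psi$ by Lemma 4.4 with $\rho=\sqrt{\epsilon_n}$, and $\Psi_0$ with $\rho=n^{-1/A}$.
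2. Set $\beta=C_3(\delta_*^2+n^{-1}\log^2n)$, for a sufficiently large constant $C_3\ge1$.
3. Compute $T$ from (3), and reject if $T>C_1\tau$.

The algorithm needs three ridge-type linear solves and never calls the original learner.

**Theorem 4.5:** *For all $n\ge5$, $\delta\in[0,1]$ and laws in $\mathcal P(\delta)$, Algorithm 1 rejects with probability at most $\alpha$ if $U\le\delta_*^2$, and with probability at least $1-\alpha$ if $U\ge C\epsilon_n$.*

*Proof.* If $\delta\le n^{-1/A}$, then (4) holds with $a=0$. Otherwise Lemma 4.4 bounds its left side by $C(n^{-2/A}+n^{-1}\log^2n)\le\beta$. Since $n\delta_*^2\le\tau$, Theorem 4.3(i) gives the first claim.

Write $\rho^2=\epsilon_n$. We have
$$\tau\le C\big(\min\{\sqrt n,\rho^{-D/2}\}+n\delta_*^2+\log^2n\big).$$
The first term of (1) gives $\rho^{-D/2}\le n\rho^2$ and $\log^2n\le Cn\rho^2$, and (2) gives $\delta_*\le\rho$. Hence $\tau\le Cn\rho^2$. The other two terms of (1) give
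$$\tau\le C(\sqrt n+n\delta_*^2)\le Cn^2\rho^{2+D}.$$
The vector $a$ of Lemma 4.4 therefore satisfies
$$|a|^2\tau\le C\rho^{2-D}\cdot n^2\rho^{2+D}+C\log^2n\cdot n\rho^2\le Cn^2\rho^4 .$$
Both conditions of Theorem 4.3(ii) hold once $U$ is a large enough multiple of $\rho^2$. □

**Connection to Loss Reduction.** Consider any loss as in Theorem 4.1(ii), and suppose $2\kappa_+\mathcal E\le\delta_*^2$. Then $\Delta=0$ implies $U\le\delta_*^2$, and in general $U\ge2\kappa_-\Delta-\delta_*^2$. The test thus separates $\Delta=0$ from $\Delta\ge C\epsilon_n/\kappa_-$. For squared loss and cross-entropy, Theorem 4.1 compares $U$ and $\Delta$ with no condition on $\mathcal E$.

**Non-smooth Predictors.** For these two losses, $g$ does not depend on $\hat f$. Smoothness of $b$ is used only when $\delta>n^{-1/A}$, and in that case one may run the test on $Y$ itself. So F1 for the regression functions of $Y$, together with L1 for $Y$ and $\Lambda$, suffices even when $\hat f$ is a tree ensemble.

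## 5. Lower Bounds

**Theorem 5.1:** *There are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $\delta\in[0,1]$, no test over $\mathcal P(\delta)$ has both error probabilities at most $\alpha$ for $U=0$ against*
$$U\ge c\max\Big\{n^{-\frac4{4+D}},\ n^{-\frac3{2+D}},\ (\delta_*^2/n)^{\frac2{2+D}}(\log n)^{-13}\Big\}.$$
*This holds even for squared loss with $\hat f=0$ and $\Lambda=Y\in\{\pm1\}$.*

We treat the three terms separately. For each, we construct two priors on $\mathcal P(\delta)$. The first is supported on $U=0$, and the second has the required utility with probability tending to one. It then suffices that the two mixture laws of the sample be within total variation $(1-2\alpha)/2$.

### 5.1. Construction

Fix $\rho\in(0,1]$ and an integer $N\le\rho^{-D}$. Divide the $x$-cube into $J_1=\lceil\rho^{-1/s}\rceil^p$ equal cells, and the $x'$-cube into $J_2=\lceil\rho^{-1/s'}\rceil^q$ equal cells. Let $u=\lceil N/J_1\rceil$, so that $u\le J_2$.

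In the middle third of each $x$-cell, place $u$ disjoint cubes of a common side $\ell\ge c(uJ_1)^{-1/p}$. Call them *slots*. Assign $\lfloor J_2/u\rfloor$ of the $x'$-cells to each slot, with disjoint assignments for slots in the same $x$-cell. A *site* is a slot together with one of its $x'$-cells. Distinct sites lie in distinct product cells.

Form $N$ disjoint *blocks* of $\lfloor uJ_1/N\rfloor$ slots each, and let $M$ be the number of sites per block. Then
$$M\ge\rho^{-D}/(4N),\qquad\ell^s\ge c\min\{N^{-1/A},\rho\}.\tag{6}$$

On each product cell take a rescaled copy of a fixed smooth bump $\chi(x)\psi(x')$, supported in its interior. Choose $\chi=1$ on the middle third, and let $\psi$ equal $+1$ and $-1$ at two marked points. For $\gamma\le c\rho$, every sum of these bumps with coefficients in $[-\gamma,\gamma]$ satisfies the condition on $g$ in F1.

An observation first selects a block uniformly. Within the block it is encoded by
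$$(j,\xi,e,y)\in\{1,\dots,M\}\times[0,1]^p\times\{\pm1\}^2 .$$
Here $j$ is the site, $X$ is the affine image of $\xi$ in the middle third of that site's slot, $X'$ is the site's marked point with $\psi=e$, and $\Lambda=y$.

Let $Q$ be the uniform law on these codes. For $\theta\in\{\pm1\}^M$, define
$$dQ_\theta=(1+\gamma\theta_jey)\,dQ .$$
A block with law $Q_\theta$ is called *active*. It has $b=0$, its $g$ is the sum of its bumps with coefficients $\gamma\theta_j$, and it contributes $\gamma^2/N$ to $U$. Bumps of inactive blocks get coefficient zero. Below, $\theta$ is uniform, $\bar\theta=M^{-1}\sum_j\theta_j$, and the laws of different blocks are drawn independently.

### 5.2. The First Two Terms

**First term.** Take $N=1$, $\rho^2=n^{-4/(4+D)}$ and $\gamma=c\rho$. Compare $Q$ with $Q_\theta$. By (6),
$$1+\chi^2\big(\mathbb E_\theta Q_\theta^{\otimes n},Q^{\otimes n}\big)=\mathbb E(1+\gamma^2\bar\theta)^n\le e^{n^2\gamma^4/(2M)}\le e^{2c^4}.$$
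Since $U=\gamma^2$, a small $c$ proves the claim.

**Second term.** This term exceeds the first only if $D>4$. Take $\rho^2=n^{-3/(2+D)}$, $N=n\le\rho^{-D}$ and $\gamma=c\rho$. Under both priors, with probability $1/2$ a block has law $\frac12Q+\frac12Q(\cdot\mid j=j_0)$, where $j_0$ is uniform. Otherwise it has law $Q$ under the null and $Q_\theta$ under the alternative.

Consider a block holding $k$ observations, with mixture densities $p_0,p_1$ relative to $Q^{\otimes k}$. These agree unless two observations share a site. If two do, the choice of that site as $j_0$ shows that $p_0\ge2^{-k-1}M$. Also,
$$\int(p_1-p_0)^2\,dQ^{\otimes k}=\tfrac14\big[\mathbb E(1+\gamma^2\bar\theta)^k-1\big]\le2^{k-2}\gamma^4/M .$$
So $\chi^2(p_1,p_0)\le4^k\gamma^4/M^2$.

The block labels have the same law under both priors, and blocks are independent given the labels. Each count is Binomial$(n,1/n)$, so $\mathbb E4^k\le\exp(3)$. The KL divergence between the full mixtures is therefore at most
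$$Cn\gamma^4/M^2\le Cc^4n^3\rho^{4+2D}=Cc^4 .$$
Under the alternative, $U\ge\gamma^2/4$ with probability tending to one. Pinsker's inequality proves the claim.

### 5.3. The Cost of Predictor Error

The third term matters only if $\delta_*>n^{-1/4}$, which forces $p>4s$. Define $\rho$ by $\rho^{2+D}=\delta_*^2/n$. By (2), $\rho\ge\delta_*$, and hence $\rho^{-D}\ge n$. Take $N=n$. Then (6) gives
$$\delta_*\sqrt M\ge\rho/2,\qquad\ell^s\ge c\delta_*.\tag{7}$$
Put $K=\lceil\log n\rceil$ and $\gamma=c_2\rho K^{-6}$, with $c_2$ small. We will write $\mathbb E_\theta Q_\theta^{\otimes K}$ as a signed mixture of $K$-fold products of null laws, with total weight at most $4K$.

**Null laws.** Within a block, draw $K^3$ independent uniform atoms $(j_i,\xi_i,e_i)$ and independent uniform signs $\sigma_i$. Set
$$t_i=\min_{l\ne i}|\xi_i-\xi_l|_\infty,\qquad a_i=c_1\delta_*t_i^s .$$
Let $\pi_i$ be the law that fixes the features at atom $i$ and draws $y\in\{\pm1\}$ with mean $\sigma_ia_i$. For $1\le r\le K^3$, let $P_r=r^{-1}\sum_{i\le r}\pi_i$.

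The atoms almost surely have distinct $x$-coordinates, so $P_r$ contributes nothing to $U$. Around atom $i$, place a smooth bump in $x$ of height $\sigma_ia_i$ and sup-norm radius $\ell t_i/6$. These bumps have disjoint interiors and stay inside the block's slots. By (7), each has $s$-Hölder norm at most $Cc_1$.

Fix $c_1$ small. The sum $b$ of these bumps over all such blocks then lies in $H^s(R)$ and satisfies $|b|\le\delta$. It vanishes on the slots of active blocks, while the bumps of active blocks vanish at all atoms. Hence every combination of atomic and active blocks belongs to $\mathcal P(\delta)$.

**A signed weight.** Define
$$\omega=\mathbb E_\theta\prod_{i\le K^3}\big(1+\sigma_i\gamma\theta_{j_i}e_i/a_i\big).$$
We claim that $\mathbb E|\omega|\le2$.

Let $t_i^-$ and $t_i^+$ be the distances from $\xi_i$ to the nearest earlier and later point, taken to be 1 if there is none. Then $t_i\ge t_i^-t_i^+$. Since $2s<p$,
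$$\mathbb E\big[(t_i^-)^{-2s}\mid\xi_1,\dots,\xi_{i-1}\big]\le K^3\sup_x\mathbb E|\xi_i-x|_\infty^{-2s}\le CK^3 .$$
The same bound holds for $t_i^+$ given the later points. Cauchy–Schwarz and successive integration give $\mathbb E\prod_{i\le k}t_i^{-s}\le(CK^3)^k$.

Next, $\mathbb E_\theta\prod_{i\le k}\theta_{j_i}$ is 0 or 1. It is independent of the $\xi_i$, and its mean is $\mathbb E\bar\theta^k\le(k/M)^{k/2}$. Expanding $\omega$ and using (7),
$$\mathbb E|\omega|\le1+\sum_{k\ge1}\binom{K^3}{k}\Big(\frac kM\Big)^{k/2}\Big(\frac{CK^3\gamma}{\delta_*}\Big)^k\le\sum_{k\ge0}\Big(\frac{CK^6\gamma}{\rho}\Big)^k\le2$$
for small $c_2$.

**Extrapolation.** Expand $P_r^{\otimes K}$ and group the index tuples by their pattern of equalities. A pattern with $k$ distinct indices occurs $r(r-1)\cdots(r-k+1)$ times. By exchangeability, all its occurrences have the same $\omega$-weighted mean, which does not depend on $r$.

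It follows that $\mathbb E[\omega P_r^{\otimes K}]$ is a measure-valued polynomial in $1/r$ of degree less than $K$. Its constant term is
$$\mathbb E[\omega\,\pi_1\otimes\dots\otimes\pi_K]=\mathbb E_\theta Q_\theta^{\otimes K}.$$
To verify this identity, average over the signs first. Each factor with $i>K$ gives 1, and each factor with $i\le K$ gives
$$\mathbb E_{\sigma_i}(1+\sigma_i\gamma\theta_{j_i}e_i/a_i)(1+\sigma_ia_iy_i)=1+\gamma\theta_{j_i}e_iy_i .$$

Choose $r_K=1$ and $r_l=\lceil r_{l+1}(l+1)^2/l^2\rceil$ for $l<K$. Then $l^2r_l$ is nonincreasing in $l$, and $r_l\le r_1\le\sum_{i\le K}i^2\le K^3$. Lagrange interpolation at the nodes $1/r_l$ gives
$$\mathbb E_\theta Q_\theta^{\otimes K}=\sum_{l=1}^K\lambda_l\,\mathbb E[\omega P_{r_l}^{\otimes K}],\qquad\lambda_l=\prod_{i\ne l}(1-r_i/r_l)^{-1}.\tag{8}$$
The monotonicity of $l^2r_l$ implies $|1-r_i/r_l|\ge|1-l^2/i^2|$. Therefore
$$|\lambda_l|\le\prod_{i\ne l}\frac{i^2}{|i^2-l^2|}=\frac{2(K!)^2}{(K-l)!\,(K+l)!}\le2 .$$

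**The priors.** Split each $\lambda_l\omega$ into its positive and negative parts. Then (8) becomes
$$\int P^{\otimes K}d\nu^+(P)=\mathbb E_\theta Q_\theta^{\otimes K}+\int P^{\otimes K}d\nu^-(P),$$
where $\nu^\pm$ are positive measures on the atomic block laws. Their masses are $z$ and $z-1$ for some $z\in[1,4K]$.

Draw each block from $\nu^+/z$ under the null, and from $(\nu^-+\operatorname{law}(Q_\theta))/z$ under the alternative. Any $K$ or fewer observations from one block have the same law under both priors. The total variation between the full mixtures is thus at most the probability that some block receives more than $K$ observations. This is at most $n/(K+1)!$, which tends to zero.

Under the alternative, each block is active with probability at least $1/(4K)$. So, with probability tending to one,
$$U\ge\gamma^2/(8K)\ge c\rho^2(\log n)^{-13}.$$
All estimates are uniform in $\delta$. This completes the proof of Theorem 5.1. □

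## 6. Future Work

The logarithmic gap in the third regime remains open. Algorithm 1 uses the smoothness parameters and a conservative threshold, so adaptive tuning and data-driven calibration would be useful. We have not evaluated it empirically. The last two lower bounds use irregular feature distributions, and they do not settle the rates for densities bounded above and below when $D>4$.

## 7. Conclusions

For arbitrary feature distributions, the detectable utility of a new feature is given by (1). The rate is exact up to constants whenever $\delta\le n^{-1/4}$ or $s\ge p/4$, and in these cases the error of the current predictor does not affect it. In all other cases the rate is exact up to logarithms. A single test attains it in finite samples without re-training the predictor.
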